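\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{Opt}}
\newcommand{\LOC}{\mathtt{Local}}
\newcommand{\GLO}{\mathtt{Global}}
\newcommand{\tO}{\tilde O}
\newcommand{\diag}{\mathrm{diag}}

\title{Drift-Free Clock Synchronization under Arbitrary Meeting Patterns:\\ The Cost of One-Way and Two-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift-free clock synchronization among $n$ sensors that make independent noisy measurements in pairwise meetings, scheduled by a non-adaptive adversary. Feinerman and Korman showed that if meeting sensors always have disjoint histories, then one number per message suffices to compete with the best unrestricted algorithm. They left dependent meeting patterns open.

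We determine how much communication such patterns require, for executions of polynomial length and Gaussian errors whose variances lie in a polynomial range. If observations are one-way, as in the original model, then even a competitive ratio of $n^{o(1)}$ requires messages of $n^{2-o(1)}$ bits. This is nearly the cost of forwarding a table of all measurements. If meetings are two-way, then $\tO(n/\epsilon)$ bits suffice to stay within a factor $1+\epsilon$ of the optimal variance, on every pattern, at every sensor and at all times. With $o(n)$ bits the ratio is $\Omega(n)$.

The upper bound rests on an anonymous algorithm with polylogarithmic memory. On every two-way pattern of polynomial length, the mean squared disagreements that it leaves between meeting sensors sum to $\tO(n)$ over the entire execution, and this sum is within a polylogarithmic factor of the optimum for that pattern. Neither algorithm assumes any connectivity or fairness. With real-valued messages, both extend to other smooth distributions at the cost of their Fisher-tightness.
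\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A sensor that combines its own estimate with that of a neighbor should know how much evidence the two share. In a network that changes unpredictably, one measurement may reach it along many routes. The sensor can avoid counting this measurement twice by keeping everything it has heard, but a small device must summarize, and two summaries need not reveal their overlap. We ask how much must be communicated in order to lose little accuracy.

Clock synchronization is a basic instance of this question. For a fixed set of noisy offset measurements, the variance of the best linear estimator is an effective resistance \cite{Karp,BH}, and on a static graph the estimator can be approached by local iterations \cite{GK,FZ}. For changing networks there are convergence theorems that assume recurring connectivity, for example through Markovian switching \cite{LB,SSJ}. Work on gradient clock synchronization \cite{KLLO,Lenzen} bounds the disagreement between neighbors. It allows clocks to drift, but it concerns worst-case error bounds and does not compare with the best statistical use of the measurements.

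Feinerman and Korman \cite{FK} proposed such a comparison. An adversary fixes who observes whom, and every sensor must at all times compete with an algorithm $\OPT$ that has unlimited resources and knows the schedule. They proved that a weighted average, accompanied by a single accuracy parameter, is $\Delta_0$-competitive. Here $\Delta_0$ is the \emph{Fisher-tightness} of the error distributions, which equals $1$ for Gaussians. Their theorem requires an \emph{independent} pattern, in which the histories of two meeting sensors are disjoint. If all sensors observe in every round, independence lasts at most $\log_2 n$ rounds. They left dependent patterns for future work. This paper treats all patterns.

\subsection{Our contribution}

We distinguish \emph{one-way} meetings, in which the observed sensor is unaffected, from \emph{two-way} meetings, in which both sides exchange messages. The model of \cite{FK} is one-way. We scale the noise to have variance $1$, and let $v_a$ be the variance of the initial clock of sensor $a$. Our algorithms are randomized, and are given a number $M$ that bounds $n$, the number of rounds, and all $v_a$ and $1/v_a$. The notation $\tO$ hides powers of $\log M$.

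\paragraph{Lower bounds on communication.}
Forwarding one count and one sum for every pair of sensors is $\Delta_0$-competitive and takes $O(n^2)$ numbers. With one-way meetings, essentially nothing can be saved. The next two theorems hold when all distributions are standard Gaussians and patterns have at most $n^2$ rounds. They allow identifiers, shared randomness and unlimited memory.

\begin{theorem}\label{thm:one}
For every $\delta>0$ there is $c>0$ such that, for large $n$, any algorithm that is $n^c$-competitive on all one-way patterns, without knowing the pattern in advance, uses messages of more than $n^{2-\delta}$ bits.
\end{theorem}

\begin{theorem}\label{thm:two}
For large $n$, there is a two-way pattern on which every algorithm that exchanges at most $n/10$ bits per meeting has competitive ratio at least $n/200$.
\end{theorem}

For comparison, never adjusting the clocks is $n$-competitive in this setting.

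\paragraph{A highly competitive algorithm for all two-way patterns.}
Our main result is that slightly above the threshold of Theorem~\ref{thm:two}, dependence costs almost no accuracy.

\begin{theorem}\label{thm:global}
For $1/M\le\epsilon\le1$, there is an anonymous algorithm that stores and exchanges $\tO(n/\epsilon)$ numbers and is $(1+\epsilon)\Delta_0$-competitive on every two-way pattern, at every sensor and every round. If all distributions are Gaussian, then $O(\log^2M)$ bits per number suffice.
\end{theorem}

\begin{corollary}
Fix $\lambda>1$. For standard Gaussians and patterns of at most $n^2$ rounds, the number of bits per meeting needed to be $\lambda$-competitive is $n^{2+o(1)}$ with one-way meetings and $\tilde\Theta(n)$ with two-way meetings.
\end{corollary}

\paragraph{A competitive algorithm with small memory.}
The lower bounds rule out small sensors that always know the external time nearly as well as $\OPT$. Small sensors can nevertheless agree with those they meet nearly as well as $\OPT$, in a cumulative sense. Define the \emph{total skew} as the sum, over all meetings, of the mean squared difference between the two clocks at the end of the meeting. Let $\deg(a)$ count the meetings of $a$, and put
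\[
\Psi=\sum_a\min\{1,\ v_a\deg(a)\}\le n .
\]

\begin{theorem}\label{thm:local}
There is an anonymous algorithm that stores and exchanges $O(\log^6M)$ numbers and has total skew $O(\Psi\log^9M)$ on every two-way pattern. On the same pattern, every algorithm has total skew at least $\Psi/(3\Delta_0)$. If all distributions are Gaussian, then $O(\log^2M)$ bits per number suffice.
\end{theorem}

Thus the length of the execution enters only through logarithms. Cumulative bounds of this type are classical for centralized online regression \cite{Vovk}, where one learner sees all past data and maintains an $n\times n$ matrix. Here each estimate is computed from the polylogarithmic states of two sensors. We have not optimized the exponents.

The proof has a purely combinatorial consequence. Foster's theorem says that the effective resistances of the edges of a connected graph sum to $n-1$. Online sparsification \cite{CMP,Goranci} relies on a version in which each edge is measured among all earlier edges. We show that it is enough to use the edges of which its endpoints could have heard.

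\begin{corollary}\label{cor:foster}
Order the $T$ edges of an $n$-vertex multigraph arbitrarily. Let $R_e$ be the effective resistance between the ends of $e$ in the subgraph formed by $e$ and all edges that lead to $e$ through an increasing sequence of consecutively adjacent edges. Then $\sum_eR_e=O(n\log^9(nT))$.
\end{corollary}

\section{Preliminaries}

\subsection{The Model}

\paragraph{Opinions.}
All clocks run at the same rate, so, as in \cite{FK}, the task is to estimate the global starting time $\tau^*$. Sensor $a$ has an \emph{opinion} $x_a=\tau^*+\theta_a+s_a$, where $\theta_a$ is its initial error and $s_a$ is the sum of the shifts it has made. The $\theta_a$ are independent and centered, and $a$ knows the variance $v_a$ of $\theta_a$.

Sensors have no common frame of reference. Their shifts and messages depend on measurements, received messages and coins, but not on the absolute value of an opinion. Without this convention a sensor could send its opinion in a message and bypass the noise.

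\paragraph{Meetings.}
A \emph{pattern} is a sequence of rounds, fixed before the execution, each containing at most one meeting $e=(a,b)$ of distinct sensors. In this meeting $a$ measures $x_b-x_a+\eta_e$. The noises $\eta_e$ are centered and identically distributed, have variance $1$, and are independent of each other and of $\theta$. In a one-way meeting, $a$ also receives a message from $b$, and $b$ learns nothing. In a two-way meeting, the measurement is followed by an exchange of messages in both directions. Messages are noiseless. A meeting uses $k$ bits if its transcript has at most $2^k$ possible values.

Let $\chi_e=\mathbf 1_b-\mathbf 1_a\in\mathbb R^n$. Once $s_b$ has been communicated, the measurement is equivalent to
\[
y_e=\chi_e^{\top}\theta+\eta_e .
\]

\paragraph{The past of a sensor.}
The \emph{past} $E(a)$ is a set of meetings, initially empty. At a meeting $e=(a,b)$ it becomes $E(a)\cup E(b)\cup\{e\}$. If the meeting is two-way, then so does $E(b)$, and we call this set the past of $e$. By induction, for a fixed pattern and any algorithm, $s_a$ is a function of the coins and of $(y_e)_{e\in E(a)}$.

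\subsection{Competitive analysis}

Algorithm $\OPT$ sets $s_a=-\E[\theta_a\mid (y_e)_{e\in E(a)}]$, which minimizes the mean squared error $\E(x_a-\tau^*)^2$. An algorithm is \emph{$\lambda$-competitive} on a pattern if its mean squared error is at most $\lambda$ times that of $\OPT$, at every sensor and every round. Expectations include the coins. Our algorithms keep the opinions unbiased, as required in \cite{FK}, so their mean squared errors are variances. Our lower bounds do not assume unbiasedness.

\subsection{Fisher information and the Cram\'er-Rao bound}

All densities are assumed positive and absolutely continuous, with finite Fisher information $J(\Phi)=\int(\Phi')^2/\Phi$. The Fisher-tightness $\Delta_0$ is the maximum of $\mathrm{var}(\Phi)J(\Phi)$ over the initial distributions and the noise distribution. For a set $E$ of meetings, define
\[
D=\diag(1/v_a),\qquad H=D+\sum_{e\in E}\chi_e\chi_e^\top,\qquad \theta^E=H^{-1}\sum_{e\in E}y_e\chi_e .
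\]
The following facts are standard.

\begin{lemma}\label{lem:ls}
Let $g\in\mathbb R^n$.
\begin{enumerate}
\item[(i)] If $Y$ is a fixed linear combination of $(y_e)_{e\in E}$, then $\E(Y-g^\top\theta)^2=g^\top H^{-1}g+\E(Y-g^\top\theta^E)^2$.
\item[(ii)] If $Y$ is any function of $(y_e)_{e\in E}$ and the coins, then $\E(Y-g^\top\theta)^2\ge g^\top H^{-1}g/\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\theta^E-\theta=H^{-1}(\sum_e\eta_e\chi_e-D\theta)$ has covariance $H^{-1}$ and is uncorrelated with every $y_e$, $e\in E$. This gives (i). The Bayesian Cram\'er-Rao inequality of van Trees \cite{vT,GL} states that $\E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq J^{-1}$ for every estimator $\hat\theta$, where $J$ is the Fisher matrix of the prior plus the expected Fisher matrix of the data. These two matrices are at most $\Delta_0D$ and $\Delta_0\sum_e\chi_e\chi_e^\top$, which gives (ii).
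\end{proof}

In particular, $s_a=-\theta^{E(a)}_a$ is $\Delta_0$-competitive. To compute it, each sensor can forward the variances and, for every ordered pair of sensors, the number and the sum of their measurements. When two tables meet, the entry with the larger count is kept. This is the $O(n^2)$ algorithm mentioned above.

\section{Technical difficulties}

A natural way to shrink the table is to sample it. Sampling by effective resistance preserves $H$ \cite{SS}, and coordinated samples of overlapping data sets can be merged \cite{EKMWZ}. However, a discarded measurement no longer averages out noise. On a complete graph, keeping $\tO(n)$ measurements raises the typical variance by a factor close to $n$. We therefore split each measurement into a prediction and a residual. All residuals are added into $n$ running sums, and only the predictions are sampled. This is a control variate, as in variance-reduced gradient methods \cite{JZ}. It works if a meeting is sampled with probability proportional to the mean squared error of its prediction. Hence we need predictions with total error $\tO(n)$.

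Averaging with a fixed gain $\gamma$ does not give such predictions directly. For unit variances and $T$ meetings, the usual analysis bounds the total error by $O(n/\gamma+\gamma T)$. The first term pays for the initial errors, and it would be small if these were already of variance about $\gamma$. They need not be, since the sensors may have no way to learn the external time so accurately. We instead express each clock relative to a few nearby reference sensors, chosen by the least-element lists of Cohen \cite{Cohen}, and halve the error one level at a time. To recognize which estimates are good despite unknown correlations, the sensors repeat their computation on simulated noise, as in ensemble filtering \cite{Evensen}.

For Theorem~\ref{thm:one}, the difficulty is that messages of more than $\tO(n)$ bits can carry an estimate of every clock together with a list of the sensors that contributed to it. We show that they still cannot correct for duplicates: the average weight of a measurement is nearly a low-degree polynomial in the number of routes by which it arrives. The proof combines symmetrization, familiar from the polynomial method \cite{NS}, with a counting idea from simultaneous-message complexity \cite{BGKL}, namely that a few messages can be recombined into many executions.

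\section{Lower bounds on communication}

In this section all distributions are standard Gaussians. The error of $\OPT$ is at most $1$, so a $\lambda$-competitive algorithm always has $\E(x_a-\tau^*)^2\le\lambda$. A sensor may encode information in its opinion as well as in its message. The next lemma accounts for both.

\begin{lemma}\label{lem:info}
Let $G$ be a standard Gaussian vector independent of $Z$. Let $Y$ consist of $L$ messages of $k$ bits each and $L$ numbers $X_i+\eta_i$. Suppose that $\E X_i^2\le\lambda$, and that $\eta$ is a standard Gaussian vector independent of $(G,Z,X)$. Then
\[
\E\,\big|\E[G\mid Y,Z]\big|^2\le L\,\big(2k+\ln(1+\lambda)\big).
\]
\end{lemma}

\begin{proof}
A distribution with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. So the left side is at most $2I(G;Y\mid Z)$, measured in nats. By the capacity bound for Gaussian channels, the numbers contribute at most $\frac L2\ln(1+\lambda)$ to this information. The messages add at most $Lk\ln2$.
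\end{proof}

\subsection{Two-way meetings: proof of Theorem \ref{thm:two}}

Let $m=\lfloor n/2\rfloor-1$. Take sensors $a_1,\dots,a_m$ and $b_1,\dots,b_m$, a hub and a courier. The pattern has four phases:
(1)~each $a_i$ meets $b_i$, $m$ times;
(2)~each $b_i$ meets the hub $m$ times;
(3)~the courier meets the hub once;
(4)~the courier meets each $a_i$ once.

At the end, the past of $a_i$ contains the first two phases. Averaging the measurements of phase 2 estimates $\theta_{\rm hub}$ with variance at most $2/m$. The route through $b_i$ estimates $\theta_{a_i}-\theta_{\rm hub}$ with variance $2/m$. Hence the error of $\OPT$ at $a_i$ is at most $8/m$.

Consider a $\lambda$-competitive algorithm that uses $k\le n/10\le m/4$ bits. Let $Z$ consist of the coins, the noises of phase 1, the initial error of the courier, the differences $\theta_{a_i}-\theta_{b_i}$, and the values $y_e$ of phase 4. Then $Z$ contains two independent unit-variance readings of each $\theta_{a_i}$. Therefore $\theta_{a_i}=\E[\theta_{a_i}\mid Z]+G_i/\sqrt3$, with $G$ a standard Gaussian vector independent of $Z$. Let $Y$ consist of the transcript of phase 3 and the number $x_{\rm hub}-\tau^*+\eta$ of that meeting. The final shifts of the $a_i$ are functions of $(Y,Z)$. Summing their errors and applying Lemma~\ref{lem:info}, we get
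\[
8\lambda\ \ge\ \tfrac13\big(m-2k-\ln(1+\lambda)\big)\ \ge\ \tfrac13(m/2-\lambda).
\]
Thus $\lambda\ge m/50\ge n/200$. \qed

\subsection{One-way meetings: proof of Theorem \ref{thm:one}}\label{sec:one}

We may assume $\delta<1$. Fix an integer $d\ge8/\delta$, and let $c=\delta/(8(2d+3))$. Put $\lambda=n^c$, $r=\lceil n^{2c}\rceil$ and $N=\lfloor n/3\rfloor$. Suppose that some $\lambda$-competitive algorithm uses $k\le n^{2-\delta}$ bits.

\paragraph{The patterns.}
Take $N$ \emph{scouts}, $N$ \emph{targets}, $r$ \emph{relays} and a hub. An assignment $A$ gives each scout $u$ a set $A_u\subseteq[r]$, and defines the following pattern:
(1)~every scout $u$ observes every target $b$ once, with noise $\eta_{ub}$;
(2)~relay $i$ observes each scout $u$ with $i\in A_u$;
(3)~the hub observes each relay;
(4)~each target $b$ observes the hub, with noise $\eta'_b$.
Every possible meeting has a reserved round, which stays empty if the meeting is absent.

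Draw the sets $A_u$ independently from the following distribution $\pi$. With probability $1-1/r$ the size is $1$, and otherwise it is uniform in $\{0,\dots,r\}$. Given its size, the set is uniform.

Let $X_b$ be the final value of $x_b-\tau^*$. Every scout with $A_u\ne\emptyset$ supplies $\OPT$ with an independent estimate of $\theta_b$ of variance $2$. If there are $N'$ such scouts, the error of $\OPT$ is at most $2/(1+N')$. The variable $N'$ is binomial with success probability at least $1/2$, so averaging over $A$ gives
\begin{equation}\label{eq:V}
\E X_b^2\le4\lambda/N .
\end{equation}

\paragraph{The weight of a measurement.}
The algorithm need not be linear, but we can still assign weights to the measurements. Define $w_A(u,b)=-\E[X_b\,\eta_{ub}\mid A]$. For a uniformly chosen scout $u$ and target $b$, put
\[
f(\ell)=N\cdot\E\big[w_A(u,b)\ \big|\ |A_u|=\ell\big],\qquad \|f\|^2=\frac1{r+1}\sum_{\ell=0}^rf(\ell)^2 .
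\]

\begin{lemma}\label{lem:weights}
For large $n$, we have $f(0)=0$, $\ \|f\|\le2\sqrt{\lambda r}$, and $|f(1)|+\|f\|/r\ge1/2$.
\end{lemma}

\begin{proof}
If $A_u=\emptyset$, then nobody observes $u$. Since meetings are one-way, $X_b$ is then independent of $\eta_{ub}$. Hence $f(0)=0$.

Bessel's inequality gives $\sum_uw_A(u,b)^2\le\E[X_b^2\mid A]$. By Jensen's inequality and (\ref{eq:V}), $\E f(|A_u|)^2\le4\lambda$. The left side is at least $\|f\|^2/r$, which proves the second statement.

For fixed $A$, the Gaussian variable $S=\theta_b+\eta'_b-\sum_u\eta_{ub}$ is uncorrelated with every $y_e$. It is therefore independent of $s_b$, and $\E[X_bS\mid A]=\E[\theta_bS]=1$. It follows that
\[
\E\sum_uw_A(u,b)=1-\E[X_b(\theta_b+\eta_b')]\ge1-\sqrt{8\lambda/N}\ge1/2 .
\]
Averaged over $b$, the left side equals $\E f(|A_u|)$, which is at most $|f(1)|+\|f\|/r$.
\end{proof}

An algorithm that removed duplicates would have $f(0)=0$ and $f(\ell)\approx1$ for all $\ell\ge1$. Short messages exclude such a jump. Write $\nabla^df(\ell)=\sum_{j=0}^d(-1)^{d-j}\binom djf(\ell+j)$ for the $d$-th difference. The following lemma is proved in Appendix~\ref{app:diff}.

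\begin{lemma}\label{lem:diff}
Let $L=r+d\lceil N^{2/d}\rceil$. For every $0\le\ell\le r-d$,
\[
|\nabla^df(\ell)|\ \le\ \Lambda:=\frac{2^dr^{d+2}}N\sqrt{8\lambda L\,\big(2k+\ln(1+\lambda)\big)} .
\]
\end{lemma}

In the rest of the proof, constants may depend on $d$. Our choice of parameters gives $r^d\Lambda=O(r^{2d+3}n^{-3\delta/8})=O(n^{-\delta/8})$. Let $P$ be the polynomial of degree less than $d$ that agrees with $f$ at $0,\dots,d-1$. Summing the differences $d$ times shows that $|f-P|\le r^d\Lambda=o(1)$ on $\{0,\dots,r\}$. Hence $\|P\|=O(\sqrt{\lambda r})$.

Put $p(x)=P(rx)$. On the finite-dimensional space of polynomials of degree less than $d$, the quadratic form $\frac1{r+1}\sum_\ell p(\ell/r)^2$ converges to $\int_0^1p^2$ as $r\to\infty$. By equivalence of norms, $\max_{[0,1]}|p'|=O(\|P\|)$ for large $r$. Since $p(0)=0$, we obtain $|f(1)|=|p(1/r)|=O(\|P\|/r)$. Lemma~\ref{lem:weights} now gives $1/2\le O(\sqrt{\lambda/r})=o(1)$, a contradiction. \qed

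\section{A competitive algorithm with small memory}\label{sec:local}

From now on meetings are two-way. Let $h=\lceil C\log^2M\rceil$ for a large constant $C$. Enlarging $M$ to a constant if necessary, we assume $h\le M$.

Call an event \emph{rare} if it depends only on the coins and has probability at most $M^{O(1)}e^{-\Omega(h)}$. For every outcome of the coins, the errors of our algorithms will be linear forms in $(\theta,\eta)$ with coefficients of size $M^{O(\log M)}$. The opinions are therefore unbiased. Moreover, for large $C$, a rare event contributes at most $M^{-5}$ to any mean squared error.

\subsection{The algorithm}

Algorithm $\LOC$ has levels $j=0,\dots,K$, where $K=\lceil2\log_2M\rceil$. Put $\rho_j=2^{-j}$ and $\gamma_j=\rho_j/400$. A meeting $e$ enters level $j$ with an estimate $y_e^j$ of $\chi_e^\top\theta$, whose mean squared error is meant to be at most $\rho_j$. Every meeting enters level $0$ with $y_e^0=y_e$. Each level either stops the meeting or passes it to the next level, and level $K$ stops all meetings. If $e=(a,b)$ stops at level $j$, we set $\hat y_e=y^j_e$ and $\rho(e)=\rho_j$. Sensor $a$ then shifts so that $s_a=s_b+\hat y_e$, which leaves $x_b-x_a=\chi_e^\top\theta-\hat y_e$.

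At a level $j<K$, each sensor $a$ has \emph{slots} numbered $0,\dots,h$. Slot $i$ holds a label $\ell_i(a)$, a path value $p_i(a)$ and a working value $w_i(a)$. There are two kinds of sensors.
\begin{itemize}
\item If $v_a\le\gamma_j$, then $a$ is \emph{anchored} at this level. Its rank is $0$. All its slots hold $(0,0,0)$ and are reset to this content after each meeting.
\item Otherwise $a$ draws a uniform rank in $(0,1)$, independently for each level, and its slots start as $(\text{rank},0,0)$. Such a sensor is \emph{young} during its first $\lfloor1/v_a\rfloor$ meetings in the pattern.
\end{itemize}
Both values in a slot of $a$ with label $\ell$ estimate $\theta_a-\theta_{[\ell]}$. Here $\theta_{[0]}=0$, and for $\ell>0$, $\theta_{[\ell]}$ is the initial error of the sensor of rank $\ell$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\underline{\bf Algorithm $\LOC$: level $j<K$, meeting $e=(a,b)$}
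\begin{enumerate}
\item {\bf Wait.} If $a$ or $b$ is young, stop.
\item {\bf Spread labels.} For each $i<h$, if $\ell_i(a)<\ell_{i+1}(b)$, overwrite slot $i+1$ of $b$ by $(\ell_i(a),p,p)$, where $p=p_i(a)+y^j_e$. Do the same with $a$ and $b$ exchanged and $-y_e^j$ in place of $y_e^j$. All these operations read the old contents. If any slot was overwritten, stop.
\item {\bf Average.} Take the first pair $(i,i')$ with $\ell_i(a)=\ell_{i'}(b)$, and stop if there is none. Let $z_e=w_{i'}(b)-w_i(a)$. Add $\gamma_j(y_e-z_e)$ to $w_{i'}(b)$, and subtract it from $w_i(a)$.
\item {\bf Test.} Estimate the mean squared error of $z_e$ by simulation. If the result is at most $\rho_j/4$, pass $e$ on with $y_e^{j+1}=z_e$. Otherwise stop.
\end{enumerate}}}
\medskip

For the tests of level $j$, the sensors maintain $h$ independent \emph{simulations}, which no other level's tests use. In a simulation, each sensor draws an artificial initial error, Gaussian with variance $v_a$. Each meeting draws an artificial standard Gaussian noise. All values of levels $0,\dots,j$ are computed again from these artificial data, using the labels and the stopping decisions of the real execution. The two sensors know their artificial errors, so they see $z_e-\chi_e^\top\theta$ exactly in each simulation. The test uses the average of the $h$ squares.

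A sensor stores $O(Kh)$ slots, each in $O(Kh)$ versions. This makes $O(\log^6M)$ numbers. No decision depends on the real measurements. So once the coins are fixed, $\hat y_e$ is a fixed linear combination of measurements in the past of $e$. If all $y_e$ and $y^j_e$ have absolute value at most $B$, then the path values of level $j$ are bounded by $hB$ and the working values by $(h+M)B$. Over $K$ levels, this gives the promised bound $M^{O(\log M)}$ on the coefficients.

\subsection{Analysis}

\begin{lemma}\label{lem:main}
Fix the coins outside a rare event. Then $\E(\hat y_e-\chi_e^\top\theta)^2\le\rho(e)$ for every meeting $e$, and
\[
\sum_e\rho(e)=O(\Psi h^4\log M).
\]
\end{lemma}

We prove the lemma through three claims.

\begin{claim}\label{cl:test}
Outside a rare event, every test estimates the mean squared error of $z_e$, given the coins, within a factor of $2$.
\end{claim}

\begin{proof}
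The tests of level $j$ have no effect on the slots of levels $0,\dots,j$. Condition on all ranks and on the simulations belonging to levels below $j$. This fixes the meetings tested at level $j$. It also fixes each error $z_e-\chi_e^\top\theta$ as a linear form in $(\theta,\eta)$. In the $h$ simulations of level $j$, this form takes independent centered Gaussian values, with the same variance as in the real execution. By the chi-squared tail bound, the test is off by more than a factor of $2$ with probability at most $2e^{-h/16}$. There are at most $KM$ tests.
\end{proof}

Consequently, every $y_e^j$ has mean squared error at most $\rho_j$. If $e$ is stopped by the test of level $j$, then $z_e$ has mean squared error at least $\rho_j/8$.

\begin{claim}\label{cl:labels}
Outside a rare event, each level makes at most $\Psi h^2$ overwrites, and Step 3 always finds a common label.
\end{claim}

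\begin{proof}
Condition on the coins of the lower levels. This fixes the meetings that reach Step 2, independently of the ranks of the present level. Define sets $B_i(a)$, initially $\{a\}$. At each such meeting and for each $i<h$, add the old $B_i(a)$ to $B_{i+1}(b)$, and the old $B_i(b)$ to $B_{i+1}(a)$. By induction, $\ell_i(a)$ is the least rank in $B_i(a)$, and $B_i(a)$ grows both with time and with $i$. These sets do not depend on the ranks.

Consider a fixed increasing chain of sets, and list its non-anchored sensors in order of appearance. The number of distinct minima along the chain is at most $1+R$, where $R$ is the number of record lows among their ranks. The $i$-th rank is a record with probability $1/i$, independently of the other records. So $\E2^R\le n+1$, and the event $R\ge h/4$ is rare. Apply this to the chain of each slot over time, and to the chain of each sensor over $i$ in each round. Outside a rare event, no slot is overwritten more than $h$ times, and no sensor ever holds more than $h/2$ distinct labels.

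A slot is overwritten only if its number is positive and its owner is neither anchored nor young. Such an owner has $v_a\deg(a)\ge1$, so there are at most $\Psi$ of them. This proves the first statement.

If Step 2 overwrites nothing, then $\ell_0(a)\ge\ell_1(b)\ge\ell_2(a)\ge\cdots$. Without a common label, all these inequalities are strict. Then $a$ holds more than $h/2$ distinct labels, which we have excluded.
\end{proof}

\begin{claim}\label{cl:energy}
Fix coins for which the conclusions of Claims \ref{cl:test} and \ref{cl:labels} hold. Then the test of level $j$ stops $O(\Psi h^4/\rho_j)$ meetings.
\end{claim}

\begin{proof}
Write $\rho=\rho_j$, $\gamma=\gamma_j$ and $\|X\|_2=(\E X^2)^{1/2}$. The error of a path value is a signed sum of at most $h$ errors of estimates $y_e^j$ and at most one initial error of an anchored sensor. Its norm is therefore at most $(h+1)\sqrt\rho$.

Let $\omega$ be the vector of errors of the working values, indexed by all slots of the level. A coordinate starts at $-\theta_a$ if its owner $a$ is anchored, and at $0$ otherwise. In Step 3, let $\psi$ be the vector with $+1$ at the chosen slot of $b$ and $-1$ at the chosen slot of $a$. The two labels agree, so $z_e-\chi_e^\top\theta=\psi^\top\omega$, and the step performs
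\[
\omega\ \leftarrow\ (I-\gamma\psi\psi^\top)\,\omega+\gamma\eta_e\psi .
\]
We split $\omega=\omega^1+\omega^2+\omega^3$ according to the source of the error. In Step 3 each part is multiplied by $I-\gamma\psi\psi^\top$, and $\gamma\eta_e\psi$ is added to $\omega^2$. An overwrite places the new error in $\omega^1$ and sets that coordinate to zero in the other parts. The initialization or reset of an anchored slot places $-\theta_a$ in $\omega^3$ and sets that coordinate to zero in the other parts.

The matrix $I-\gamma\psi\psi^\top$ is stochastic. So every coordinate of $\omega^3$ is a fixed convex combination of $0$ and of variables $-\theta_a$ with $v_a\le\gamma$. Hence $\|\psi^\top\omega^3\|_2\le2\sqrt\gamma$.

The covariance of $\omega^2$ is always at most $\gamma I$. Setting a coordinate to zero preserves this bound. Step 3 preserves it too, because $\eta_e$ is independent of the current $\omega^2$ and
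\[
\gamma(I-\gamma\psi\psi^\top)^2+\gamma^2\psi\psi^\top=\gamma I-\gamma^2(1-2\gamma)\psi\psi^\top\preceq\gamma I .
\]
Hence $\|\psi^\top\omega^2\|_2\le\sqrt{2\gamma}$. For a meeting stopped by the test, the triangle inequality now gives
\begin{equation}\label{eq:stop}
\|\psi^\top\omega^1\|_2\ \ge\ \sqrt{\rho/8}-(2+\sqrt2)\sqrt{\rho/400}\ \ge\ \sqrt\rho/6 .
\end{equation}

Finally, consider the potential $\E|\omega^1|^2$, which starts at zero. An overwrite raises it by at most $(h+1)^2\rho$, and a reset does not raise it. Step 3 lowers it by $2\gamma(1-\gamma)\|\psi^\top\omega^1\|_2^2$. By (\ref{eq:stop}), this drop is at least $\gamma\rho/36$ whenever the test stops the meeting. So the number of such meetings is at most $36\,\Psi h^2(h+1)^2/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
The first statement follows from Claim~\ref{cl:test}. For the second, consider a level $j<K$. Step 1 stops at most $\sum_{a:\,v_a>\gamma_j}\min\{\deg(a),1/v_a\}\le\Psi/\gamma_j$ meetings. Step 2 stops at most $\Psi h^2$, Step 3 stops none, and Step 4 stops $O(\Psi h^4/\rho_j)$. So the level contributes $O(\Psi h^4)$ to $\sum_e\rho(e)$. If there is any meeting, then $\Psi\ge1/M$, and level $K$ contributes at most $M\rho_K\le\Psi$.
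\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Lemma~\ref{lem:main} gives the upper bound, since the rare event adds at most $M^{-5}$ per meeting. For the lower bound, let $E$ be the set of all meetings. Then $H\preceq D+2\,\diag(\deg(a))$. By Lemma~\ref{lem:ls}(ii), the total skew of any algorithm is at least
\[
\frac1{\Delta_0}\sum_e\chi_e^\top H^{-1}\chi_e\ \ge\ \frac1{\Delta_0}\sum_a\frac{\deg(a)}{1/v_a+2\deg(a)}\ \ge\ \frac\Psi{3\Delta_0}.
\]
Finite precision is treated in Appendix~\ref{app:bits}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:foster}]
View the edges as two-way meetings, so that the subgraph in question is the past of $e$. Run $\LOC$ with all $v_a=1$, and fix coins as in Lemma~\ref{lem:main}. No sensor is anchored, so $\hat y_e-\chi_e^\top\theta$ does not involve $\theta$. The coefficients of $\hat y_e$ therefore form a unit flow between the ends of $e$, supported on its past. The energy of this flow is the mean squared error of $\hat y_e$. Effective resistance is the least energy of a unit flow, so $R_e\le\rho(e)$.
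\end{proof}

\section{A highly competitive algorithm for all two-way patterns}\label{sec:global}

Algorithm $\GLO$ runs $\LOC$ to obtain $\hat y_e$ and $\rho(e)$, but omits its shifts. Every sensor draws an identifier of $h$ bits, so a collision is rare. Put
\[
\beta=\lceil h/\epsilon\rceil,\qquad m=\lceil5\log_2M\rceil,\qquad p_e=\min\{1,\beta\rho(e)\}.
\]
Each sensor $b$ maintains a \emph{record}. It contains the identifier of $b$, the variance $v_b$, the number of meetings of $b$ so far, and the sum of $(y_e-\hat y_e)\chi_e(b)$ over these meetings.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\underline{\bf Algorithm $\GLO$: meeting $e$}
\begin{enumerate}
\item {\bf Sample.} Update the two records. Draw independent bits $\xi_e^0,\dots,\xi_e^m$, each with mean $p_e$. If any of them is $1$, create an \emph{entry} containing the identifiers and counters of the two sensors, $p_e$, $\hat y_e$ and the bits.
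\item {\bf Merge.} Both sensors keep all entries known to either of them, and the newest record of each sensor known to either of them.
\item {\bf Update opinion.} Let $E$ be the past of $e$. For $i=0,\dots,m$, form
\[
H_i=D+\sum_{f\in E}\frac{\xi^i_f}{p_f}\chi_f\chi_f^\top,\qquad
q_i=\sum_{f\in E}(y_f-\hat y_f)\chi_f+\sum_{f\in E}\frac{\xi^i_f}{p_f}\hat y_f\chi_f .
\]
Set $\phi_0=0$ and $\phi_i=\phi_{i-1}+H_0^{-1}(q_i-H_i\phi_{i-1})$ for $i=1,\dots,m$. Each participant $a$ sets $s_a=-\phi_m(a)$.
\end{enumerate}}}
\medskip

\begin{lemma}\label{lem:records}
If the identifiers are distinct, the two sensors have the information needed for Step 3.
\end{lemma}

\begin{proof}
Fix a sensor $b$. We claim that the meetings of $b$ in any past $E(a)$ form an initial segment of all meetings of $b$, and that $a$ holds the record written at the end of this segment if it is nonempty. A union of two initial segments is the longer one, so merging preserves the claim. Adding a new meeting preserves it as well: meetings are two-way, so the past of each participant contains all of its own earlier meetings.

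The records therefore give every coordinate of $\sum_{f\in E}(y_f-\hat y_f)\chi_f$, and the entries give the sampled sums. Coordinates of sensors that do not occur in $E$ stay zero and can be omitted.
\end{proof}

Given coins as in Lemma~\ref{lem:main}, the expected number of entries ever created is at most $(m+1)\beta\sum_e\rho(e)=\tO(n/\epsilon)$. By the Chernoff bound, exceeding a suitable cap of size $\tO(n/\epsilon)$ is rare. A sensor discards any entries beyond the cap. For all coins, $\|H_0^{-1}\|\le M$, while $\|H_i\|$ and $1/p_e$ are $M^{O(1)}$. So the coefficients of $\phi_m$ are always $M^{O(\log M)}$. Up to the contribution of a rare event, we may thus analyze the algorithm with no cap and with distinct identifiers.

Fix a sensor $a$ and a round, and let $E=E(a)$, with $H$ and $\theta^E$ as in Lemma~\ref{lem:ls}. Fix coins of $\LOC$ as in Lemma~\ref{lem:main}. The probabilities $p_e$ are now constants. For $e\in E$, the past of $e$ is contained in $E$. So Lemma~\ref{lem:ls}(i) applies to $\hat y_e$ and gives
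\begin{equation}\label{eq:lev}
\chi_e^\top H^{-1}\chi_e+\E(\hat y_e-\chi_e^\top\theta^E)^2\le\rho(e).
\end{equation}

\begin{lemma}\label{lem:pre}
Outside a rare event, the eigenvalues of $Q=H^{1/2}H_0^{-1}H^{1/2}$ lie in $[4/5,4/3]$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite{Tropp}: if independent positive semidefinite $n\times n$ matrices have norm at most $1/\beta$ and their sum has mean $I$, then the sum has all eigenvalues in $[3/4,5/4]$ except with probability $2ne^{-\Omega(\beta)}$. The matrix $Q^{-1}=H^{-1/2}H_0H^{-1/2}$ is such a sum. Indeed, by (\ref{eq:lev}), a term with $p_e<1$ has norm at most $\rho(e)/p_e=1/\beta$. The other terms are deterministic and can be cut into small pieces.
\end{proof}

Fix bits $\xi^0$ for which this holds. The remaining randomness consists of the data and the bits $\xi^1,\dots,\xi^m$.

\begin{lemma}\label{lem:iter}
$\E(\phi_m-\theta^E)(\phi_m-\theta^E)^\top\preceq\frac\epsilon2H^{-1}$.
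\end{lemma}

\begin{proof}
Let $u_i=H^{1/2}(\phi_i-\theta^E)$ and $\kappa_i=\|\E u_iu_i^\top\|$. By the definitions of $q_i$ and $H_i$,
\[
q_i-H_i\phi_{i-1}=H(\theta^E-\phi_{i-1})+\zeta_i,\qquad
\zeta_i=\sum_{e\in E}\Big(\frac{\xi_e^i}{p_e}-1\Big)(\hat y_e-\chi_e^\top\phi_{i-1})\chi_e .
\]
Thus $u_i=(I-Q)u_{i-1}+QH^{-1/2}\zeta_i$. The bits $\xi^i_e$ are independent of each other, of the data and of $\phi_{i-1}$. Hence $\E\zeta_iu_{i-1}^\top=0$, and
\[
\E\zeta_i\zeta_i^\top=\sum_{e\in E}\Big(\frac1{p_e}-1\Big)\,\E(\hat y_e-\chi_e^\top\phi_{i-1})^2\,\chi_e\chi_e^\top .
\]
By (\ref{eq:lev}),
\[
\E(\hat y_e-\chi_e^\top\phi_{i-1})^2\le2\,\E(\hat y_e-\chi_e^\top\theta^E)^2+2\kappa_{i-1}\,\chi_e^\top H^{-1}\chi_e\le2(1+\kappa_{i-1})\rho(e).
\]
Also $(1/p_e-1)\rho(e)\le1/\beta$. Therefore $\E\zeta_i\zeta_i^\top\preceq2(1+\kappa_{i-1})H/\beta$. Since $\|I-Q\|\le1/3$ and $\|Q\|^2\le2$, we get
\[
\kappa_i\ \le\ \frac{\kappa_{i-1}}9+\frac{4(1+\kappa_{i-1})}\beta\ \le\ \frac{\kappa_{i-1}}2+\frac4\beta .
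\]
Lemma~\ref{lem:ls}(i) with $Y=0$ shows that $\theta^E$ has covariance at most $D^{-1}$. So $\kappa_0\le M\|H\|\le3M^2$, and $\kappa_m\le3M^{-3}+8/\beta\le\epsilon/2$.
\end{proof}

Given all the coins, $\phi_m(a)$ is linear in $(y_e)_{e\in E}$. Lemmas \ref{lem:ls}(i) and \ref{lem:iter} therefore yield
\[
\E(\phi_m(a)-\theta_a)^2\le(1+\epsilon/2)\,(H^{-1})_{aa}.
\]
The rare events add at most $M^{-5}$. This is less than $\frac\epsilon4(H^{-1})_{aa}$, because $(H^{-1})_{aa}\ge1/(3M)$. By Lemma~\ref{lem:ls}(ii), the error of $\OPT$ is at least $(H^{-1})_{aa}/\Delta_0$. Together with Appendix~\ref{app:bits}, this proves Theorem~\ref{thm:global}. \qed

\section{Conclusion}

For Gaussian errors and executions of polynomial length, the communication needed to compete on arbitrary patterns is now known up to subpolynomial factors. It is quadratic in $n$ for one-way meetings and linear in $n$ for two-way meetings. In the two-way case, each sensor can keep the sum of all residuals that concern it, so an old version of this sum can be replaced by a new one without counting anything twice. If the goal is cumulative agreement between sensors that meet, two-way meetings allow polylogarithmic memory.

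Several questions remain. Our analysis needs a non-adaptive adversary and clocks that do not drift. The powers of the logarithm are large, and we do not know whether a constant number of registers can achieve total skew $\tO(n)$. For one-way meetings, we have not determined the trade-off between message size and polynomial competitive ratios.

\appendix
\bigskip
\begin{center}\textbf{\large APPENDIX}\end{center}

\section{Proof of Lemma \ref{lem:diff}}\label{app:diff}

We build many assignments, each distributed as in Section~\ref{sec:one}, whose executions involve only $L$ different relay messages. Fix $\ell$.

\paragraph{Many assignments.}
Choose a uniform set $B\subseteq[r]$ of size $d$. Let $\nu_B$ be the law of the union of a uniform $\ell$-subset of $[r]\setminus B$ and an independent uniform subset of $B$. A set of size $\ell+j$ in its support has probability $2^{-d}/\binom{r-d}\ell$ under $\nu_B$, and at least $1/\big(r(r+1)\binom r{\ell+j}\big)$ under $\pi$. Since $\binom r{\ell+j}\le r^d\binom{r-d}\ell$ for $0\le j\le d$, we have $\pi\ge\alpha\nu_B$ with $\alpha=r^{-d-2}$.

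We may therefore generate the assignment as follows. Each scout is independently declared \emph{free} with probability $\alpha$. A free scout draws its set from $\nu_B$, and any other scout draws it from $(\pi-\alpha\nu_B)/(1-\alpha)$.

Let $m=\lceil N^{2/d}\rceil$. For every free scout $u$ and every $i\in B$, draw independent uniform signs $\sigma_{i,1}(u),\dots,\sigma_{i,m}(u)$. Each $I\in[m]^B$ defines an assignment $A^I$: for free $u$ and $i\in B$, we put $i\in A_u^I$ exactly when $\sigma_{i,I_i}(u)=1$. All other memberships are the same for every $I$. Given $B$, the sets in each $A^I$ are independent with law $\pi$. Define $g_I(u)=\prod_{i\in B}\sigma_{i,I_i}(u)$ for free $u$, and $g_I(u)=0$ otherwise.

Condition on $u$ being free and on $|A_u^I\cap B|=j$. This event has probability $\alpha2^{-d}\binom dj$. On it, $g_I(u)=(-1)^{d-j}$. Averaging over $B$, the set $A_u^I$ is uniform of size $\ell+j$, and the other sets are independent of it with their original law. So for a uniform target $b$,
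\begin{equation}\label{eq:test}
\E\sum_ug_I(u)\,w_{A^I}(u,b)=\alpha2^{-d}\,\nabla^df(\ell).
\end{equation}

Let $\Gamma=m^{-d}\sum_Ig_Ig_I^\top$. Its diagonal entries lie in $[0,1]$. For distinct free scouts $u,u'$,
\[
\Gamma_{uu'}=\prod_{i\in B}\Big(\frac1m\sum_{j=1}^m\sigma_{i,j}(u)\sigma_{i,j}(u')\Big),
\]
which has second moment $m^{-d}\le N^{-2}$. The other off-diagonal entries vanish. Bounding the off-diagonal part by its Frobenius norm, we get $\E\|\Gamma\|\le2$.

\paragraph{Few messages.}
Fix all the choices above. Let $G=(\eta_{ub})$ be the noises of phase 1. Let $Z$ consist of all initial errors, all coins, and the noises of all possible meetings of phases 2 and 4. Run all $m^d$ executions with the same $G$ and $Z$.

Meetings are one-way and the pattern is not known in advance. So the message and the opinion that relay $i$ presents in phase 3 are determined by $G$, $Z$ and the set of scouts it has observed. A relay outside $B$ thus has one version, and a relay in $B$ has $m$ versions. There are at most $L$ versions in all. Give each version its own independent noise $\eta$ for phase 3, and let $Y$ list the message and the number $x-\tau^*+\eta$ of every version. Each execution has the correct distribution. In particular, $\E(x-\tau^*)^2\le\lambda$ for every version.

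Let $\mu_b=\E[(\eta_{ub})_u\mid Y,Z]$. By Lemma~\ref{lem:info},
\[
\sum_b\E|\mu_b|^2\le Lk',\qquad\text{where } k'=2k+\ln(1+\lambda).
\]
In execution $I$, the final error $X_b^I$ is a function of $(Y,Z)$. Hence
\[
\sum_ug_I(u)\,w_{A^I}(u,b)=-\E\big[X_b^I\;g_I^\top\mu_b\big].
\]
The average of $\E(g_I^\top\mu_b)^2$ over $I$ and $b$ is at most $\|\Gamma\|Lk'/N$. Now average also over the choices that were fixed. By (\ref{eq:test}), (\ref{eq:V}) and the Cauchy--Schwarz inequality,
\[
\big(\alpha2^{-d}\,\nabla^df(\ell)\big)^2\ \le\ \frac{4\lambda}N\cdot\frac{2Lk'}N ,
\]
which is the stated bound. \qed

\section{Finite precision}\label{app:bits}

Assume that all distributions are Gaussian. Round every stored or transmitted number, including the shifts, toward zero to a multiple of $2^{-h}$, and clip it to $[-2^h,2^h]$. Each number then takes $O(h)=O(\log^2M)$ bits.

Suppose that the decisions are fixed and that nothing is clipped. There are $M^{O(1)}$ rounding errors. They enter the same linear recursions as the measurements, so the bounds of Sections \ref{sec:local} and \ref{sec:global} show that each is amplified by at most $M^{O(\log M)}$. Rounding the variances likewise changes the coefficients by at most $M^{O(\log M)}2^{-h}$, since $\|H_0^{-1}\|=O(M)$.

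First consider the decisions, which depend only on the coins. It is rare for two random ranks to round to the same value, for one to round to zero, or for an artificial Gaussian to exceed $hM$ in absolute value. Otherwise, up to the first decision that differs, rounding changes each test statistic by at most $2^{-h/2}$, for large $C$. Each exact statistic is a multiple of a chi-squared variable with $h$ degrees of freedom, whose logarithm has density $O(\sqrt h)$. The thresholds are $\Omega(M^{-2})$. So it is rare for a statistic to lie within $2^{-h/2}$ of its threshold. Hence, outside a rare event, the rounded and exact executions make the same decisions.

Now consider the real data. Whatever the decisions, no value computed from these data is clipped unless some $|\theta_a|$ or $|\eta_e|$ exceeds $2^{h/2}$. This has probability $\exp(-2^{\Omega(h)})$, and the shifts are always at most $2^h$ in absolute value. Altogether, rounding increases each mean squared error by $O(M^{-5})$, which the proofs of Theorems \ref{thm:global} and \ref{thm:local} can absorb. Rounding and clipping are odd functions and the data are symmetric, so the opinions remain unbiased. The same argument applies to the algorithm that forwards the full table, which is then $(1+o(1))$-competitive with $\tO(n^2)$ bits.

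{\small
\begin{thebibliography}{99}

\bibitem{BGKL} L. Babai, A. G\'al, P. Kimmel, and S. Lokam. {\em Communication complexity of simultaneous messages.} SIAM J. Comput. 33(1), 2003.

\bibitem{BH} P. Barooah and J. Hespanha. {\em Error scaling laws for linear optimal estimation from relative measurements.} IEEE Trans. Inform. Theory 55(12), 2009.

\bibitem{Cohen} E. Cohen. {\em Size-estimation framework with applications to transitive closure and reachability.} J. Comput. Syst. Sci. 55(3), 1997.

\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki. {\em Online row sampling.} APPROX/RANDOM, 2016.

\bibitem{EKMWZ} H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, and P. Zhong. {\em Optimal communication for classic functions in the coordinator model and beyond.} arXiv:2403.20307, 2024.

\bibitem{Evensen} G. Evensen. {\em Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics.} J. Geophys. Res. 99(C5), 1994.

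\bibitem{FK} O. Feinerman and A. Korman. {\em Clock synchronization and distributed estimation in highly dynamic networks: an information theoretic approach.} arXiv:1504.08247, 2015.

\bibitem{FZ} N. Freris and A. Zouzias. {\em Fast distributed smoothing of relative measurements.} IEEE CDC, 2012.

\bibitem{GL} R. Gill and B. Levit. {\em Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound.} Bernoulli 1, 1995.

\bibitem{GK} A. Giridhar and P. R. Kumar. {\em Distributed clock synchronization over wireless networks: algorithms and analysis.} IEEE CDC, 2006.

\bibitem{Goranci} G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Z\"ocklein. {\em An online sparsification algorithm from the book.} arXiv:2607.23098, 2026.

\bibitem{JZ} R. Johnson and T. Zhang. {\em Accelerating stochastic gradient descent using predictive variance reduction.} NIPS, 2013.

\bibitem{Karp} R. Karp, J. Elson, D. Estrin, and S. Shenker. {\em Optimal and global time synchronization in sensornets.} CENS technical report, UCLA, 2003.

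\bibitem{KLLO} F. Kuhn, C. Lenzen, T. Locher, and R. Oshman. {\em Optimal gradient clock synchronization in dynamic networks.} PODC, 2010.

\bibitem{Lenzen} C. Lenzen. {\em Gradient clock synchronization with practically constant local skew.} arXiv:2511.01420, 2025.

\bibitem{LB} C. Liao and P. Barooah. {\em Estimation from relative measurements in mobile networks with Markovian switching topology: clock skew and offset estimation for time synchronization.} arXiv:1301.2218, 2013.

\bibitem{NS} N. Nisan and M. Szegedy. {\em On the degree of Boolean functions as real polynomials.} Computational Complexity 4, 1994.

\bibitem{SS} D. Spielman and N. Srivastava. {\em Graph sparsification by effective resistances.} SIAM J. Comput. 40(6), 2011.

\bibitem{SSJ} M. Stankovi\'c, S. Stankovi\'c, and K. H. Johansson. {\em Distributed time synchronization for networks with random delays and measurement noise.} arXiv:1705.10408, 2017.

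\bibitem{Tropp} J. Tropp. {\em User-friendly tail bounds for sums of random matrices.} Found. Comput. Math. 12, 2012.

\bibitem{vT} H. L. van Trees. {\em Detection, Estimation, and Modulation Theory, Part I.} Wiley, 1968.

\bibitem{Vovk} V. Vovk. {\em Competitive on-line statistics.} International Statistical Review 69(2), 2001.

\end{thebibliography}
}
\end{document}
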